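# A Sharp Threshold for Doubly Stochastic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Lim, Vidal and Haeffele characterized when the doubly stochastic projection of an affinity matrix has no false connections. Their criterion involves unknown dual variables. For subspace clustering they evaluated it in a continuous limit, where it excludes intersecting subspaces. We show that the dual problem decouples along individual points, and use this to locate every dual variable of the discrete problem for high-dimensional data. For centered Gaussian clusters with general covariances, which include noisy subspaces, we obtain an explicit sharp threshold. Below it, in at least polylogarithmic dimension, the unscaled projection of the inner product kernel has exactly the clusters as its connected components. Above it, no value of the scaling parameter achieves this. For clusters of comparable size, two subspaces of equal dimension may share almost half of their directions. One subspace may even contain another if their dimension ratio exceeds $9-4\sqrt2$. Both constants are optimal.

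## 1. Introduction

Spectral clustering recovers a partition exactly when its affinity matrix is *ideal*: no edge joins different clusters, and each cluster is connected. Affinities computed from data rarely have this form, but normalization can produce it. Zass & Shashua (2006) proposed normalizing by Euclidean projection onto the doubly stochastic matrices, and Lim et al. (2020) found this very effective for subspace clustering.

Ding et al. (2022) analyzed the projection. Their Theorem 2.2 states that it has no false connections exactly when the inter-cluster affinities are dominated by dual solutions of the projections of the separate clusters. They compute these solutions for blocks with exactly constant row statistics, and for a continuum of points on each subspace. The resulting subspace guarantee, their Theorem 3.5, requires a positive smallest principal angle and does not apply to a sample.

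Two other lines of work are close. Sparse and thresholding-based subspace clustering have guarantees for sampled intersecting subspaces (Soltanolkotabi & Candès, 2012; Heckel & Bölcskei, 2015). In the regime considered here, those guarantees require the normalized subspace affinity to tend to zero. The projection is also an instance of quadratically regularized optimal transport. Recent results on that problem concern manifold learning (Zhang et al., 2023), sample complexity (González-Sanz et al., 2025; 2026) and the geometry of the support (González-Sanz & Nutz, 2026). To our knowledge, none of them locates all dual variables when the dimension grows and each row has only logarithmically many nonzero entries.

**Contributions.** First, we refine the decoupling along clusters to a deterministic decoupling along points (Theorem 2.2), which gives two-sided bounds on the dual variables (Corollary 2.3). For Gaussian clusters of effective dimension much larger than $\log n$, we then determine the dual variables and the threshold for false connections (Theorem 3.1), and prove connectivity (Theorem 3.2). Next, we prove a converse that holds simultaneously for all values of the scaling parameter (Theorem 3.3). It shows that tuning cannot improve the threshold of the unscaled projection. Finally, we evaluate the threshold for intersecting, nested and noisy subspaces (§3.2).

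## 2. Doubly Stochastic Clustering

### 2.1. Problem Formulation

Let $n$ points form clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$. Let $K$ be a symmetric nonnegative affinity matrix with unit diagonal. For $\eta>0$, define

$$A^*=\arg\min\left\{\|A-K/\eta\|_F:\ A\ge0,\ A\mathbf 1=A^\top\mathbf 1=n\mathbf 1\right\}.$$

When $\eta=1/n$, the matrix $A^*/n$ is the projection of $K$ itself onto the Birkhoff polytope. We call this the *unscaled projection*.

Distinct points $i,j$ are neighbors if $A^*_{ij}>0$, and a point without neighbors is *isolated*. A *false connection* is a pair of neighbors in different clusters. The matrix $A^*$ is ideal if the components of this graph are the clusters.

A *dual solution* for cluster $l$ is a vector satisfying $\sum_{j\in\mathcal C_l}[K_{ij}-\alpha_i-\alpha_j]_+=n\eta$ for every $i\in\mathcal C_l$. We use the following result.

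**Decoupling along clusters** (Ding et al., 2022, Proposition 2.1 and Theorem 2.2). *All dual solutions for a cluster give the same block $([K_{ij}-\alpha_i-\alpha_j]_+)$. The matrix $A^*$ has no false connections if and only if dual solutions can be chosen so that*

$$K_{ij}\le\alpha_i+\alpha_j\quad\text{for all } i,j\text{ in different clusters}.\tag{1}$$

*In that case $A^*_{ij}=[K_{ij}-\alpha_i-\alpha_j]_+/\eta$ for all $i,j$.*

### 2.2. Optimality Analysis

Fix a symmetric nonnegative $N\times N$ matrix $W$. Separating the diagonal term in the dual equations leads to the system

$$b_i+2\alpha_i=\sum_{j\ne i}[W_{ij}-\alpha_i-\alpha_j]_+,\qquad i=1,\dots,N.\tag{2}$$

**Proposition 2.1.** *For every $b\in\mathbb R^N$, system (2) has a unique solution, which is $\frac12$-Lipschitz in $b$ for both the $\ell_1$ and $\ell_\infty$ norms. If $W$ is a cluster block of $K$ with off-diagonal entries at most $\frac12$, and $b=(n\eta-1)\mathbf 1$, this solution is the only dual solution for the cluster.*

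The proof is in the Appendix. From now on $b=u\mathbf 1$ for a real number $u$. For $i\ne j$ write $S_{ij}=[W_{ij}-\alpha_i-\alpha_j]_+$, and put

$$m_i=\sum_{j\ne i}S_{ij}=u+2\alpha_i,\qquad \varphi_i(t)=\sum_{j\ne i}[W_{ij}-t]_+.$$

Let $\gamma^{(i)}$ solve (2), with the same $u$, after point $i$ is deleted. It does not depend on row $i$ of $W$.

**Theorem 2.2** (Decoupling along points). *For every $W$, $u$ and $i$, we have $\sum_{j\ne i}|\alpha_j-\gamma^{(i)}_j|\le m_i/2$. Consequently,*

$$\tfrac12(u+2\alpha_i)\le\sum_{j\ne i}[W_{ij}-\alpha_i-\gamma_j^{(i)}]_+\le\tfrac32(u+2\alpha_i).\tag{3}$$

*Proof.* The vector $(\alpha_j)_{j\ne i}$ solves the deleted system with $b_j=u-S_{ij}$. This $b$ is at $\ell_1$ distance $m_i$ from $u\mathbf 1$, so Proposition 2.1 gives the first claim. Since $[\cdot]_+$ is 1-Lipschitz, the middle sum in (3) differs from $m_i$ by at most $m_i/2$. □

Thus $\alpha_i$ lies between the roots of two scalar equations in which row $i$ appears explicitly. Deleting a point to gain independence is familiar from the cavity method for matchings (Mézard & Parisi, 1986) and from leave-one-out analysis (El Karoui et al., 2013). Here the cost of deletion is bounded without any randomness or spectral gap.

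**Corollary 2.3** (Bounds on the dual variables). *Let $N\ge20$, $\delta>0$ and $M=u+t>0$. Assume $\sum_i\varphi_i(t)\le\frac34NM$, and put $Y_i=\{j\ne i:\gamma_j^{(i)}\le t/2\}$.*

1. *Every $Y_i$ has at least $N/10$ elements.*
2. *If $\sum_{j\in Y_i}[W_{ij}-t+\delta]_+\ge\frac32M$, then $\alpha_i\ge t/2-\delta$.*
3. *If $\min_j\alpha_j\ge t/2-\delta$ and $\varphi_i(t)\le\frac34M$, then $\alpha_i\le t/2+\delta$, and $S_{ij}>0$ for at least $M/(8\delta)-1$ indices $j\ne i$.*

*Proof.* In the deleted system, let $H$ be the complement of $Y_i$. Rows in $H$ have off-diagonal mass at least $M$, and rows in $Y_i$ have mass at most $M$. The mass in $H\times H$ is at most $\sum_j\varphi_j(t)$. By symmetry, $|H|M\le\frac34NM+|Y_i|M$. Hence $|Y_i|\ge N/8-1/2\ge N/10$.

For item 2, suppose $\alpha_i<t/2-\delta$. Then the middle sum in (3) is at least $\frac32M>\frac32m_i$, a contradiction.

For item 3, $\alpha_i>t/2+\delta$ would give $M<m_i\le\varphi_i(t)$, which is impossible. Finally,
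$$M-2\delta\le m_i\le\varphi_i(t)+2\delta\,\#\{j\ne i:S_{ij}>0\}.\qquad\square$$

## 3. Doubly Stochastic Subspace Clustering

Draw independent vectors $y_i\sim\mathcal N(0,\Sigma_l)$ in $\mathbb R^D$ for $i\in\mathcal C_l$. Set $x_i=y_i/\|y_i\|$ and $K_{ij}=|\langle x_i,x_j\rangle|$. We may assume $\operatorname{tr}\Sigma_l=1$. If $U_l$ is an orthonormal basis of a $d_l$-dimensional subspace, then $\Sigma_l=U_lU_l^\top/d_l$ gives the distribution and kernel studied by Ding et al. Define

$$\sigma_l=\|\Sigma_l\|_F,\qquad r_l=\frac{\sigma_l^2}{\|\Sigma_l\|^2},\qquad \tau_l=\sigma_l\sqrt{2\log n_l},\qquad \mu_{pq}=\sqrt{2\operatorname{tr}(\Sigma_p\Sigma_q)\log(n_pn_q)}.$$

The effective dimension $r_l$ equals $d_l$ for a subspace. The number $\tau_l$ is the typical affinity of a point to its nearest neighbor within cluster $l$.

**Standing assumptions.** The number $k$ and constants $c\in(0,\frac1{10}]$ and $\varepsilon\in(0,1)$ are fixed. All other parameters are deterministic functions of $n$, with

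$$n_l\ge n^c,\qquad r_l/\log n\to\infty.$$

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 3.1. Analysis of the Discrete Problem

Put $u_l=(n\eta-1)/\sigma_l$. Call $\eta$ *admissible* if $0\le u_l\le n_l^{1-c}$ for all $l$, and then define

$$t_l=\sigma_l\sqrt{2\log\frac{n_l}{1+u_l}}.$$

The value $\eta=1/n$ is always admissible and gives $t_l=\tau_l$.

**Theorem 3.1** (False connections). *For admissible $\eta$, the following hold w.h.p.*

1. *The dual solutions are unique, and $\alpha_i=(1+o(1))t_l/2$ uniformly over $i\in\mathcal C_l$.*
2. *If $2\mu_{pq}\le(1-\varepsilon)(t_p+t_q)$ for all $p\ne q$, then $A^*$ has no false connections and no isolated points.*
3. *If $2\mu_{pq}\ge(1+\varepsilon)(t_p+t_q)$ for some $p\ne q$, then $A^*$ has a false connection.*

**Theorem 3.2** (Connectivity). *Under the hypotheses of item 2, cluster $l$ is connected in $A^*$ w.h.p. if $r_l\ge\log^5n$ or if $u_l\ge n_l^c$.*

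**Theorem 3.3** (Converse for all scalings). *Suppose $2\mu_{pq}\ge(1+\varepsilon)(\tau_p+\tau_q)$ for some $p\ne q$. Then w.h.p., simultaneously for all $\eta>0$, the matrix $A^*$ has a false connection or an isolated point.*

The proofs are in the Appendix. Theorem 3.3 applies even if $\eta$ is chosen with knowledge of the data and the labels. The next statement matches it.

**Corollary 3.4** (Ideal affinity). *Suppose that*

$$2\mu_{pq}\le(1-\varepsilon)(\tau_p+\tau_q)\quad\text{for all }p\ne q.\tag{4}$$

*If $\min_lr_l\ge\log^5n$, the unscaled projection is ideal w.h.p. If instead all ratios $\sigma_p/\sigma_q$ are $n^{o(1)}$, then $A^*$ is ideal w.h.p. for $\eta=(1+\sigma_1n^a)/n$, where $a>0$ is any sufficiently small constant.*

*Proof.* The first claim is immediate from Theorems 3.1 and 3.2. For the second, $u_l=n^{a+o(1)}$ and $t_l\ge\tau_l\sqrt{1-2a/c}$ for large $n$. For small $a$, both theorems apply with $\varepsilon/2$ and $a/2$ in place of $\varepsilon$ and $c$. □

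### 3.2. Example: Intersecting, Nested and Noisy Subspaces

In this subsection $n_l=n^{1-o(1)}$ for all $l$.

**Corollary 3.5** (Subspaces). *Let $\Sigma_l=U_lU_l^\top/d_l$ with $d_l\ge\log^5n$, and put*

$$\Gamma=\max_{p\ne q}\frac{8\|U_p^\top U_q\|_F^2}{(\sqrt{d_p}+\sqrt{d_q})^2}.$$

*If $\Gamma\le1-\varepsilon$, the unscaled projection is ideal w.h.p. If $\Gamma\ge1+\varepsilon$, then w.h.p. no $\eta$ gives an ideal matrix. The same threshold governs the existence of an ideal scaling when $d_l/\log n\to\infty$ and all ratios $d_p/d_q$ are $n^{o(1)}$.*

*Proof.* Substitute $\sigma_l=d_l^{-1/2}$ and $\operatorname{tr}(\Sigma_p\Sigma_q)=\|U_p^\top U_q\|_F^2/(d_pd_q)$ into Corollary 3.4 and Theorem 3.3. □

*Remark 3.6* (Intersections). For equal dimensions $d$, the threshold is reached when the squared cosines of the principal angles sum to $d/2$. The smallest angle, which governs the continuous problem, may be zero. For example, the subspaces may share $0.49d$ directions and be otherwise orthogonal.

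*Remark 3.7* (Nesting). If subspace $p$ lies inside subspace $q$, then $\|U_p^\top U_q\|_F^2=d_p$, and the threshold condition becomes

$$d_q/d_p>9-4\sqrt2\approx3.34.$$

Here $\mu_{pq}=(\sqrt2+o(1))\tau_q$. For bounded $d_q/d_p$, Lemma A.4 shows that w.h.p. some point of cluster $q$ has its nearest neighbor in another cluster. Every graph joining each point to its nearest neighbor, including that of Heckel & Bölcskei (2015), then has a false connection. Above the ratio $9-4\sqrt2$, the projection of the same kernel has none.

*Remark 3.8* (Noise). Let $d_l=d$ and $\Sigma_l\propto U_lU_l^\top/d+\varsigma^2I/D$. Then $r_l\ge d$, and the threshold condition becomes

$$\frac2d\max_{p\ne q}\|U_p^\top U_q\|_F^2+\frac dD(2\varsigma^2+\varsigma^4)<1.$$

## 4. Conclusion

Decoupling along points turns the criterion of Ding et al. into an explicit sharp threshold for sampled data. The threshold is attained without tuning and allows intersecting, nested and noisy subspaces. It describes this projection and is not an information-theoretic limit. Our argument uses the diagonal of the kernel and does not cover effective dimension $O(\log n)$. For $\log n\ll r_l<\log^5n$, connectivity of the unscaled projection remains open.

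## A. Additional Proofs

### A.1. Proof of Proposition 2.1

System (2) is the stationarity condition of the strongly convex function

$$\langle b,\alpha\rangle+\|\alpha\|_2^2+\tfrac12\sum_{i<j}[W_{ij}-\alpha_i-\alpha_j]_+^2,$$

so it has exactly one solution. Let $\Delta=\alpha-\alpha'$ be the difference of the solutions for $b$ and $b'$. Subtraction gives

$$2\Delta_i+\sum_{j\ne i}w_{ij}(\Delta_i+\Delta_j)=b_i'-b_i,$$

where $w_{ij}=w_{ji}\in[0,1]$ are difference quotients of $[\cdot]_+$. The matrix of this linear system is diagonally dominant with margin 2. Looking at a coordinate of largest modulus shows that its inverse has $\ell_\infty$ operator norm at most $\frac12$ (Varah, 1975). By symmetry, the same holds in $\ell_1$.

For the last claim, let $u=n\eta-1>-1$. If $\alpha_i-\alpha_j>\frac12$, termwise comparison of the two rows gives $m_i\le m_j$. This contradicts $m_i-m_j=2(\alpha_i-\alpha_j)$. Hence $\alpha_i\ge\frac12$ would force all $\alpha_j\ge0$, and then $0=m_i\ge u+1>0$. So every $\alpha_i<\frac12$.

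Adding the diagonal term $1-2\alpha_i$ to (2) now shows that $\alpha$ is a dual solution. All dual solutions give the same block, and its positive diagonal determines $\alpha$. □

We will also need the inequality

$$u/2+2\alpha_i\le\varphi_i(\alpha_i)\qquad(u\ge0).\tag{5}$$

If the smallest coordinate of $\alpha$ is negative, its equation in (2) gives $u\ge2\sum_j[-\alpha_j]_+$. Otherwise this bound is trivial. Now (5) follows from $m_i\le\varphi_i(\alpha_i)+\sum_j[-\alpha_j]_+$.

### A.2. The Dual Variables of One Cluster

Throughout, $n$ is large. Constants $C,C_0,C_1,\dots,c_1$ depend only on $c$, and $C$ may change from line to line. Fix a cluster and drop its index. Write

$$N=n_l,\quad\Lambda=\log N,\quad\tau=\sqrt{2\Lambda},\quad\theta=\sqrt{\Lambda/r},\quad\omega=\Lambda^{-1/2}+\sqrt{\theta\Lambda}.$$

Then $1/\tau\le\omega=o(\tau)$, and $\omega\tau\le3$ if $r\ge\log^5n$. Since (2) is homogeneous, we work in units of $\sigma$. Thus $W_{ij}=K_{ij}/\sigma$ and $u=u_l$, and the original dual variables are $\sigma\alpha_i$. Within the cluster, "neighbors" refers to $S_{ij}>0$.

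For independent standard Gaussian vectors $g,g'$, each of the standard bounds

$$|g^\top Bg-\operatorname{tr}B|\le2\|B\|_F\sqrt x+2\|B\|x,\qquad |g^\top Bg'|\le\|B\|_F\sqrt{2x}+\|B\|x\tag{6}$$

fails with probability at most $2e^{-x}$ (see Boucheron et al., 2013, §2.4). The first is for symmetric $B$. The second follows from it for arbitrary $B$ by symmetric dilation.

Put $v_i=y_i^\top\Sigma y_i/\sigma^2$. Call a family of the $y_i$ *regular* if, for all distinct members $i,j$,

$$\big|\|y_i\|^2-1\big|\le C\theta,\quad|v_i-1|\le C\theta,\quad|y_i^\top\Sigma y_j|\le C\theta\sigma^2,\quad|\langle y_i,y_j\rangle|\le C\sigma\tau.$$

From $\sigma^2\le\|\Sigma\|$ we get $\sigma\le r^{-1/2}$ and $\|\Sigma\|\le1/r$. Also $\|\Sigma^2\|_F\le\sigma^2/\sqrt r$ and $\|\Sigma^2\|=\sigma^2/r$. By (6), the whole cluster is regular w.h.p.

Set $\xi_{ij}=\langle y_i,y_j\rangle/(\sigma\sqrt{v_i})$ for $i\ne j$. We use three facts.

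- **(F1)** For fixed $i$, the $\xi_{ij}$ are independent standard Gaussians, as one sees by conditioning on $y_i$.
- **(F2)** Given a regular family $(y_j)_{j\in J}$, the vectors $(\xi_{ji})_{j\in J}$ for $i\notin J$ are independent and Gaussian. Their coordinates are standard, with correlations of modulus at most $\varrho=C\theta$.
- **(F3)** If the cluster is regular, then $|W_{ij}-|\xi_{ij}||\le C_0\omega$, $W_{ij}\le C\tau$ and $K_{ij}\le\frac12$ for all $i\ne j$.

Let $Q(x)=\mathbb P(|\mathcal N(0,1)|>x)$. The Mills ratio bounds give

$$x\le-Q'(x)/Q(x)\le x+1\qquad(x\ge0).\tag{7}$$

For $0\le u\le2N^{1-c}$, put $\nu=\tau(u+\tau)$ and define $s=s(u)$ by $NQ(s)=\nu$. Uniformly in $u$,

$$s=(1+o(1))\sqrt{2\log\frac N{1+u}},\qquad c_1\tau\le s\le\tau,\qquad -1\le s'(u)<0.$$

Considering $u\le\Lambda$ and $u>\Lambda$ separately gives

$$u+s=(1-o(1))(u+\tau),\qquad s(u+\tau)\ge(2-o(1))\Lambda.\tag{8}$$

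**Lemma A.1.** *Let $t=s+C_1\omega$ with $C_1$ large. W.h.p., $\varphi_i(t)\le\frac34(u+t)$ for all $i$ and all $u\in[0,N^{1-c}]$.*

*Proof.* Put $x=s+C/\tau$ and $T_i(u)=\sum_{j\ne i}[|\xi_{ij}|-x]_+$. By (7), $Q(x+z)\le Q(x)e^{-sz}$ for $z\ge0$. So (F1) gives

$$\mathbb E e^{0.9sT_i}\le e^{9NQ(x)}\le\exp(9e^{-c_1C}\nu)\le e^{0.03s(u+\tau)}$$

for large $C$. By Markov's inequality and (8),

$$\mathbb P\big(T_i>0.7(u+\tau)\big)\le e^{-0.6s(u+\tau)}\le N^{-1.2+o(1)}.$$

Take a union bound over $i$ and over a grid of $O(\Lambda)$ values along which $u+\tau$ grows by factors of $1.01$. Since $T_i$ is nondecreasing in $u$, we obtain $T_i(u)\le0.71(u+\tau)$ on the whole interval. Conclude with (F3) and (8), taking $C_1=C+C_0$. □

**Lemma A.2.** *In the setting of (F2), for fixed $Y\subseteq J$, $i\notin J$ and $0\le x\le2\tau$,*

$$\mathbb P\Big(\max_{j\in Y}|\xi_{ji}|\le x\Big)\le N^{-12}+\exp\big(-\tfrac12|Y|Q(x+C_2\omega)\big).$$

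*Proof.* Slepian's (1962) inequality says that increasing the correlations of standard jointly Gaussian variables cannot decrease the probability that all are at most $x$. So the left side is at most

$$\mathbb P\Big(\sqrt\varrho\,z_0+\sqrt{1-\varrho}\,\max_{j\in Y}z_j\le x\Big),$$

where the $z$'s are independent standard Gaussians. The event $z_0<-5\sqrt\Lambda$ has probability at most $N^{-12}$. Outside it, the displayed event forces every $z_j\le(x+5\sqrt{\varrho\Lambda})/\sqrt{1-\varrho}\le x+C_2\omega$. □

**Lemma A.3.** *W.h.p., the following hold simultaneously for all $i$ and $u$.*

1. *If $0\le u\le N^{1-c}$, then $|\alpha_i-s/2|\le C\omega$, and $i$ has at least $\nu/(C\omega\tau)$ neighbors.*
2. *If $u\le0$, then $\alpha_i\ge(1-o(1))\tau/2$.*
3. *If $u\ge0$, then $\alpha_i\le(1+o(1))\tau/2$.*

*Proof.* Fix $i$ and $u\in[0,N^{1-c}]$, and condition on a regular family $(y_j)_{j\ne i}$. Let $Y$ be a set of at least $N/10$ of its indices, determined by this family. We claim that, with conditional probability at least $1-N^{-8}$,

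$$\#\{j\in Y:|\xi_{ji}|>s-C_3\omega\}\ge\nu.\tag{9}$$

Put $h=\lceil\Lambda\rceil$ and $G=\lceil\nu/\Lambda\rceil$, so that $\nu\le Gh\le4\nu$. Inside $Y$ choose $G$ groups of $2h$ cells, with all cells disjoint and of size at least $N/(100\nu)$. If (9) fails, some group has $h$ cells containing no counted index. There are at most $G4^h\le N^3$ choices of these cells. By Lemma A.2 and (7), each choice has probability at most

$$N^{-12}+\exp\Big(-\frac{\Lambda N}{200\nu}\,Q\big(s-(C_3-C_2)\omega\big)\Big)\le2N^{-12}$$

when $C_3$ is large. This proves the claim.

*Item 1.* Take $t$ from Lemma A.1. The set $Y_i$ of Corollary 2.3 is determined by $(y_j)_{j\ne i}$. By that corollary and Lemma A.1, w.h.p. all these sets have at least $N/10$ elements. A union bound then gives (9) for $Y=Y_i$, for all $i$ and all $u\in N^{-1}\mathbb Z\cap[0,N^{1-c}]$. With $\delta=(C_0+C_1+C_3+2)\omega$, we get

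$$\sum_{j\in Y_i}[W_{ij}-t+\delta]_+\ge2\omega\nu\ge2(u+\tau)\ge\tfrac32(u+t).$$

Hence $\alpha_i\ge t/2-\delta$ on the grid. Both $\alpha_i$ and $t$ are 1-Lipschitz in $u$, so the bound holds on the whole interval with $2\delta$ in place of $\delta$. Item 3 of Corollary 2.3 gives the upper bound and the number of neighbors.

*Item 2.* If $u\le-\tau$, then $m_i\ge0$ gives $\alpha_i\ge\tau/2$. For $-\tau\le u\le0$, use $t=\tau+1+C_0\omega$, so that $1\le u+t\le t$. By (F3),

$$\sum_i\varphi_i(t)\le\sum_{i\ne j}[|\xi_{ij}|-\tau-1]_+.$$

The right side has mean $o(N)$, so w.h.p. Corollary 2.3 applies for all these $u$. Apply (9), with $s=s(0)$ and $\nu=\tau^2$, to the corresponding sets $Y_i$. Take

$$\delta=t-s(0)+(C_0+C_3+2)\omega=o(\tau).$$

The sum in item 2 of the corollary is then at least $2\tau\ge\frac32(u+t)$. The same grid argument gives $\alpha_i\ge t/2-2\delta$.

*Item 3.* By item 1, we may assume $u>N^{1-c}\ge N^{0.9}$. The number of $j$ with $|\xi_{ij}|>\tau/2-C_0\omega$ is binomial with mean $N^{3/4+o(1)}$. W.h.p. it is at most $N^{0.8}$ for every $i$. Then $\varphi_i(\tau/2)\le C\tau N^{0.8}<u/2$, and (5) forces $\alpha_i<\tau/2$. □

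### A.3. Proofs of Theorems 3.1 and 3.3

In this subsection we return to the original units.

**Lemma A.4.** *Fix $p\ne q$ and put $T=\tau_p+\tau_q$.*

1. *W.h.p., $K_{ij}\le\mu_{pq}+o(T)$ for all $i\in\mathcal C_p$ and $j\in\mathcal C_q$.*
2. *Suppose $\mu_{pq}/T$ is bounded away from zero, and fix $\beta\in(0,\frac12)$. W.h.p. there are $i\in\mathcal C_p$ and $j\in\mathcal C_q$ with*

$$K_{ij}\ge(1-2\beta)\mu_{pq},\quad\max_{i'\in\mathcal C_p\setminus\{i\}}K_{ii'}\le(1+2\beta)\tau_p,\quad\max_{j'\in\mathcal C_q\setminus\{j\}}K_{jj'}\le(1+2\beta)\tau_q.$$

*Proof.* Let $L=\log(n_pn_q)$ and $B=\Sigma_p^{1/2}\Sigma_q^{1/2}$. Then $\mu_{pq}=\|B\|_F\sqrt{2L}$ and $T\asymp(\sigma_p+\sigma_q)\sqrt L$. Moreover,

$$\|B\|_F^2\le\sigma_p\sigma_q,\qquad\|B\|^2\le\frac{\sigma_p\sigma_q}{\sqrt{r_pr_q}}=o(\sigma_p\sigma_q/L).$$

Thus $\mu_{pq}=O(T)$ and $\|B\|L=o(T)$. Item 1 follows from (6) with $x=L+\log L$, a union bound, and $\|y_i\|=1+o(1)$.

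Under the hypothesis of item 2, $\|B\|^2L=o(\|B\|_F^2)$. Call $i\in\mathcal C_p$ *typical* if both $y_i^\top\Sigma_qy_i/\|B\|_F^2$ and $y_i^\top\Sigma_py_i/\sigma_p^2$ are within $\epsilon_n$ of 1. Define typical points of $\mathcal C_q$ symmetrically. By (6), we can choose $\epsilon_n\to0$ so that each point is typical with probability at least $1-n^{-10}$.

Let $E_{ij}$ be the event that $i,j$ are typical and $|\langle y_i,y_j\rangle|\ge(1-\beta)\mu_{pq}$. Put $P=(n_pn_q)^{-(1-\beta)^2}$. Given either point, the inner product is Gaussian. Hence $\mathbb P(E_{ij})=Pn^{o(1)}$, and its conditional probability given either point is at most $Pn^{o(1)}$. Events with no common point are independent. The number $V$ of events that occur therefore satisfies

$$\frac{\operatorname{Var}V}{(\mathbb EV)^2}\le n^{o(1)}\Big(\frac1{n_pn_qP}+\frac1{n_p}+\frac1{n_q}\Big)\to0.$$

So $V\ge\mathbb EV/2$ w.h.p.

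Condition on $y_i,y_j$ satisfying $E_{ij}$. The probability that another $i'\in\mathcal C_p$ has $|\langle y_i,y_{i'}\rangle|>(1+\beta)\tau_p$ is at most $n_p^{1-(1+\beta)^2+o(1)}=o(1)$. The same holds for $j$. By Markov's inequality, w.h.p. fewer than $\mathbb EV/2$ of the counted pairs have either defect. Any remaining pair satisfies item 2 after normalization. □

*Proof of Theorem 3.1.* Item 1 follows from Proposition 2.1, (F3) and Lemma A.3. Since $t_l\asymp\tau_l$, the first part of Lemma A.4 verifies (1) under the hypothesis of item 2. No point is isolated, by the neighbor count in Lemma A.3. Under the hypothesis of item 3, the second part of Lemma A.4, with $\beta$ small, gives a pair violating (1) for the unique dual solutions. □

*Proof of Theorem 3.3.* Work on the event that all clusters are regular and Lemmas A.3 and A.4 hold. This event does not depend on $\eta$. Let $i,j$ be the pair from Lemma A.4. Suppose some $\eta$ gives neither false connections nor isolated points.

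If $n\eta\ge1$, then $\alpha_i\le(\frac12+o(1))\tau_p$ by item 3 of Lemma A.3. If $n\eta<1$, choose a neighbor $i'\in\mathcal C_p$ of $i$. By item 2 of that lemma,

$$\alpha_i<K_{ii'}-\alpha_{i'}\le(\tfrac12+2\beta+o(1))\tau_p.$$

The same bounds hold for $j$ with $\tau_q$. Now (1) gives

$$(1-2\beta)\mu_{pq}\le(\tfrac12+2\beta+o(1))(\tau_p+\tau_q),$$

which contradicts the hypothesis when $\beta$ is small in terms of $\varepsilon$. □

### A.4. Proof of Theorem 3.2

Use the notation of §A.2. By Theorem 3.1, w.h.p. the graph of $A^*$ on the cluster is $\{S_{ij}>0\}$. By Lemma A.3 and (F3), w.h.p. every ordered pair satisfies

$$|\xi_{ij}|>s+C_4\omega\ \Longrightarrow\ S_{ij}>0\ \Longrightarrow\ |\xi_{ij}|>s-C_4\omega.\tag{10}$$

Let $R$ denote a quantity of the form $e^{C\omega\tau}$, where $C$ may be enlarged finitely many times. Then $R=N^{o(1)}$, and $R=O(1)$ if $r\ge\log^5n$. By (7), every value $Q(s+O(\omega))$ below lies between $\nu/(RN)$ and $R\nu/N$.

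By Lemma A.3, the minimum degree is at least $\kappa=\nu/(C\omega\tau)$, where $\kappa\to\infty$ and $\kappa\ge\nu/R$. By (10), (F1) and a binomial tail bound, the maximum degree is at most $R\nu$ w.h.p.

**Small components.** Suppose there is a component of size $m$. A maximum cut splits it into $X_1,X_2$, with $|X_2|\ge m/2$, so that every $i\in X_2$ has at least $\kappa/2$ neighbors in $X_1$.

Fix disjoint index sets $X_1,X_2$ of these sizes and condition on a regular family $(y_j)_{j\in X_1}$. For $i\in X_2$, any four of the $\xi_{ji}$ with $j\in X_1$ have covariance eigenvalues in $[1-3\varrho,1+3\varrho]$. Their joint density is thus at most twice that of $\mathcal N(0,(1+3\varrho)I_4)$. So all four exceed $s-C_4\omega$ in modulus with probability at most $(R\nu/N)^4$.

Apply Markov's inequality to the number of such quadruples. After enlarging $R$, point $i$ has at least $\kappa/2$ exceedances in $X_1$ with probability at most $(Rm/N)^4$. These events are conditionally independent over $i\in X_2$, and there are at most $(2eN/m)^m$ choices of $X_1,X_2$. Since

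$$\sum_{1\le m\le N/(4eR^2)}\Big(\frac{2eN}m\Big)^m\Big(\frac{Rm}N\Big)^{2m}=O(R^2/N)\to0,$$

w.h.p. every component has more than $N/(4eR^2)$ points.

**The case $r\ge\log^5n$.** Every component now has at least $2aN$ points, for a constant $a\in(0,\frac1{10})$. Split the indices into fixed halves $I,J$ and condition on a regular family $(y_j)_{j\in J}$. Fix $Y\subseteq J$ with $|Y|\ge aN$. By Lemma A.2, each $i\in I$ independently satisfies $\max_{j\in Y}|\xi_{ji}|\le s+C_4\omega$ with probability at most

$$p_N=N^{-12}+e^{-a\nu/(2R)}\to0.$$

We have $2^Np_N^{aN}\to0$. By a union bound and (10), w.h.p. any subsets of $I$ and $J$ with at least $aN$ elements each are joined by an edge.

If a component $X$ had a nonempty complement, both $X$ and $X^c$ would have at least $2aN$ points. Then one of the pairs $(X\cap I,X^c\cap J)$ and $(X^c\cap I,X\cap J)$ would consist of two sets of size at least $aN$. This is a contradiction.

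**The case $u\ge N^c$.** We use sample compression, in the spirit of Littlestone & Warmuth (1986). If the graph is disconnected, it has a component $X$ with $N^{1-c/4}\le|X|\le N/2$.

Put $\lambda=N^{-c/8}$. Every row of $S$ has sum at least $u$, entries at most $C\tau$, and at most $N^{o(1)}u$ nonzero entries. So each point has at least $u/(2C\tau)$ neighbors with $S_{ij}\ge\lambda$. A uniform sample of $\lfloor N^{1-0.9c}\rfloor$ indices contains such a neighbor of every point with positive probability. Fix a set $J$ of at most that size with this property. It meets both $X$ and $X^c$.

For $j\in J$, round $\alpha_j$ to $\hat\alpha_j\in N^{-1}\mathbb Z\cap[0,\tau]$, and define

$$\psi_E(y)=\max_{j\in E}\big(|\langle y,x_j\rangle|/\sigma-\hat\alpha_j\|y\|\big),\qquad F=\psi_{J\cap X}-\psi_{J\setminus X}.$$

For $i\in X\setminus J$, the first maximum at $y_i$ is at least $\|y_i\|(\alpha_i+\lambda-1/N)$, and the second is at most $\|y_i\|(\alpha_i+1/N)$. Hence $F(y_i)\ge\lambda/2$. Likewise, $F(y_i)\le-\lambda/2$ for $i\in X^c\setminus J$. So the following event occurs:

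$(*)$ Outside $J$, no point has $|F(y_i)|<\lambda/2$, and each sign of $F(y_i)$ occurs at least $N^{1-c/4}/2$ times.

The function $F$ is determined by $(y_j)_{j\in J}$ and a *description*, consisting of $J$, its bipartition and the rounded values. There are at most $\exp(N^{1-0.8c})$ descriptions. Fix one and condition on a regular family $(y_j)_{j\in J}$. Then $F$ is fixed, and the remaining points are independent with law $\mathcal N(0,\Sigma)$.

As a function of $g$, where $y=\Sigma^{1/2}g$, each term of $\psi_E$ has Lipschitz constant at most $\sqrt{v_j}/\|y_j\|+\tau/\sqrt r\le2$. So $F$ is 4-Lipschitz in $g$. Let $P_+$, $P_-$ and $P_0$ be the probabilities of $F\ge\lambda/2$, $F\le-\lambda/2$ and $|F|<\lambda/2$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, applied to $F$ clipped at $\pm\lambda/2$, gives

$$\lambda^2P_+P_-\le16P_0.$$

If $\min(P_+,P_-)\le N^{-c/4}/20$, a binomial tail bound shows that $(*)$ has probability at most $\exp(-N^{1-c/4}/2)$. Otherwise $P_0\ge N^{-3c/4}/6400$, and $(*)$ has probability at most $\exp(-N^{1-3c/4}/12800)$. Both bounds tend to zero after multiplication by the number of descriptions. Hence the cluster is connected w.h.p. □
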